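# EXACT CONFORMAL COVERAGE FOR FULL RANKING FROM RELATIVE ORDER ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In full ranking, a prediction set must cover a test item's absolute rank in a pool of $N$ items, although only the relative order of $n$ calibration items is observed. Existing methods over-cover or can fall below the nominal level. We show that neither is necessary. Exactly Calibrated Conformal Ranking (ECR) converts any exact conformal method into randomized rank sets whose coverage equals $1-\alpha$, for every pool, predictor and sample size. The conversion blurs set boundaries at scale $N(\sqrt{\tau\log n/n}+\log n/n)$, where $\tau\in[0,1]$ measures the ranker's unknown error. A lower bound shows that this scale is optimal up to a logarithm, even among methods that may over-cover. For regular rank errors and large pools, exactness cancels the first-order cost of the blur and leaves an excess size of $O(N\log n/n)$. Imputing the latent ranks cannot give such a guarantee through exchangeability: we prove that labels making three items exchangeable must be uninformative in the worst case.

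## 1 INTRODUCTION

A ranking model assigns each item a position, and its user needs to know how far off that position may be. With labeled calibration data, smoothed conformal prediction (CP) answers this with coverage exactly $1-\alpha$, whatever the model and distribution (Vovk et al., 2005). In full ranking the labels are missing. The calibration items can be sorted among themselves, but their positions in the pool depend on all the unobserved test items.

Two approaches have been proposed. TCPR (Fermanian et al., 2025) calibrates worst-case scores over rank envelopes, and is valid but conservative. DCR and its sampled variant MDCR (Liao et al., 2026a; Anonymous, 2027) calibrate on a reference law for the latent ranks. Anonymous (2027) shows that DCR can err in either direction. At nominal level $0.9$, it covers with probability $0.8$ in an exact counterexample and about $0.99$ in a simulation with an accurate ranker. When $N\ge 2n$, both approaches also spread a typical calibration rank over order $N/\sqrt n$ positions, however accurate the ranker is.

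This leaves open whether the exact guarantee of CP survives the loss of absolute ranks, and at what cost. We prove that it survives at nearly the smallest cost any valid method can pay.

The construction has three steps. First, we give the calibration items surrogate ranks, to which ordinary CP applies. Second, we randomize the resulting sets so that the probability of including a candidate rank is a polynomial in that rank. True coverage then has an unbiased estimator based on relative order, and a finite telescoping series removes the entire coverage error. Third, we average over the order in which calibration items are used. The corrected probabilities could leave $[0,1]$, and our main estimate shows that after averaging they never do.

Our contributions are as follows:

- We prove an exact identity that transfers the coverage of an arbitrary set predictor from surrogate ranks to true ranks (Theorem 4.1).
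- We bound set size at a scale that adapts to the ranker's accuracy, and obtain a second-order bound for regular errors (Theorems 4.3 and 4.4).
- We show that this scale is optimal up to a logarithm, and that informative imputation cannot restore exchangeability (Theorems 4.5 and 4.6).

## 2 RELATED WORK

**Conformal prediction for ranks.** Fermanian et al. (2025) introduced our setting. Anonymous (2027), the starting point of this paper, proves coverage-error bounds for DCR and asymptotic validity under a local condition on the scores. Top-$k$ selection shows a similar split between an asymptotic method and a conservative certified one (Liao et al., 2026b). Lee & Ren (2026) control errors in the ordering of test outcomes among themselves. Work on CP with noisy labels (Einbinder et al., 2022; Sesia et al., 2023) corrupts each label separately, whereas rank errors are shared across items. We know of no earlier efficient method with exact coverage for latent ranks when there are several test items.

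**Techniques we build on.** Unbiased estimation of polynomials goes back to Halmos (1946), and Lepski et al. (1999) combine it with polynomial approximation. We use Jackson-type kernels (DeVore & Lorentz, 1993) and polar forms (Ramshaw, 1989). Our surrogate ranks are difference estimators, as in survey sampling and prediction-powered inference (Rao et al., 1990; Angelopoulos et al., 2023). Iterated corrections appear in bootstrap calibration (Beran, 1990) and higher-order influence functions (Robins et al., 2008), where they reduce bias asymptotically. Keeping an unbiased estimate inside $[0,1]$ is also the difficulty in Bernoulli factories (Keane & O'Brien, 1994), which may draw unboundedly many samples. Our sample size is fixed.

## 3 EXACTLY CALIBRATED CONFORMAL RANKING

The pool is $[N]$, with $N=n+m$ and $n,m\ge1$. The true ranks $R_i$ and predicted ranks $\widehat R_i$ are permutations of $[N]$. Features, predictions and scores are known for all items. We condition throughout on the pool, including its true ranks.

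**Assumption 3.1 (Uniform partition).** The calibration set $\mathcal I_c$ is a uniform $n$-subset of the pool, and the test item $I$ is uniform on its complement.

This follows from the score-array exchangeability assumption of Anonymous (2027). The data $\mathcal D$ consist of $\mathcal I_c$ and its true order. Write $v_i=R_i/N$, $u_i=\widehat R_i/N$ and $x_i=v_i-u_i$. The ranker's *crossing rate* is

$$\tau=\max_j \frac1N\big|\{a:R_a\le j\}\,\triangle\,\{a:\widehat R_a\le j\}\big|. \tag{1}$$

It is at most the fraction of mispredicted items, and at most $2\max_i|x_i|$. The method does not know $\tau$.

For a sufficiently large absolute constant $K$, put

$$\varepsilon=\frac{K\log n}{n},\qquad \lambda=\frac{\varepsilon}{\min(\alpha,1-\alpha)},\qquad b=\lfloor n/24\rfloor .$$

If $n=1$ or $\lambda\ge1$, ECR includes each rank with probability $1-\alpha$. From now on $n\ge2$ and $\lambda<1$, which forces $n>K$. We write $\operatorname{av}_S$ for the average over a list $S$.

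**Two kinds of draws.** A *run* puts $\mathcal I_c$ in uniformly random order. A *fresh draw* takes the next unused item. A *pool draw*, made when $q$ items have been used, returns a uniform used item with probability $q/N$ and makes a fresh draw otherwise. The *history* consists of the draws and auxiliary randomness so far. It does not reveal which unused items lie in $\mathcal I_c$.

**Surrogate ranks.** Take a block $G'$ of $b$ pool draws. If $c_i$ of them satisfy $v_a\le v_i$, let $w_i$ be the $c_i$th smallest of $(u_a)_{a\in G'}$, with $w_i=0$ when $c_i=0$. Define

$$\xi_i(a)=\mathbb I\{v_a\le v_i\}-\mathbb I\{u_a\le w_i\},\qquad y_i(a)=w_i-u_i+\xi_i(a)\in[-2,2]. \tag{2}$$

These are observed when $i,a\in\mathcal I_c$, and the pool average of $y_i$ is exactly $x_i$. From a second block $G$ of $b$ pool draws, set

$$\tilde x_i=\operatorname{av}_G y_i,\qquad \hat\tau=\max_i\operatorname{av}_G|\xi_i|,\qquad h=\sqrt{\varepsilon(\hat\tau+\varepsilon)}\ \ge\varepsilon. \tag{3}$$

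The maximum over the pool is observable. Indeed, on $G$, each $\xi_i$ either vanishes or agrees with $\xi_{i'}$ for the highest-ranked used item $i'$ with $v_{i'}\le v_i$.

For an integer $d\ge1$, define a density on $[-\pi,\pi]$ and a jitter map by

$$J_d(\omega)\propto D_d\big(\omega+\tfrac{\pi}{2d}\big)^6+D_d\big(\omega-\tfrac{\pi}{2d}\big)^6,\qquad D_d(\omega)=\frac{\sin(d\omega/2)}{d\sin(\omega/2)},$$

$$\mathcal J(x,\zeta)=4\sin\big(\arcsin(x/4)+\zeta\big).$$

Let $\varepsilon_k=16^k\varepsilon$, $d_k=\lceil 4^{-k}/h\rceil$, $b_k=\lfloor2^{-k}b\rfloor$ and $L=\min\{k:\varepsilon_k\ge1\}$. The surrogate for $v_i$ is

$$W_i=u_i+\mathcal J(\tilde x_i,\zeta_i),\qquad \zeta_i\overset{\rm iid}{\sim}J_{d_0}. \tag{4}$$

**The base method.** Take $n_0=\lfloor n/2\rfloor$ fresh draws, called the *pilot*. An arbitrary base method receives the pilot items, their labels $W_i$, and the pool's features and predictions. It returns a Borel set $B_i\subseteq\mathbb R$ for every pool item.

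**Proposition 3.2 (Draws and surrogates).** *Given the history, a fresh draw and $I$ are each uniform on the unused pool items, and a pool draw is uniform on $[N]$. Given $G'$ and $G$, the pilot pairs $(i,W_i)$ and the pair $(I,W_I)$ are exchangeable.*

Any conformal method therefore covers $W_I$ at its usual rate. However, $W_I$ depends on unobserved comparisons and cannot be computed from a candidate rank.

**Telescoping corrections.** For $k<L$, define

$$f_{k,i}(x)=\Pr_{\zeta\sim J_{d_k}}\{u_i+\mathcal J(x,\zeta)\in B_i\},\qquad \psi_{k,i}=f_{k,i}(1-f_{k,i})+\varepsilon_k. \tag{5}$$

Both are polynomials of degree at most $b_k$ (Appendix A.2). The *polar form* of $P(x)=\sum_lp_lx^l$ in $b_k$ variables is $P^\sharp(y)=\sum_lp_l\,e_l(y)/\binom{b_k}{l}$, where $e_l$ is the $l$th elementary symmetric polynomial.

For $k=0,\dots,L-1$, take a block $S_k$ of $b_k$ fresh draws and then a block $G_k$ of $b_k$ pool draws. The whole run makes at most $n/2+6b\le3n/4$ draws. For a family of polynomials $P=(P_i)$, put

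$$\mathcal U_k(P)=\operatorname{av}_{i\in S_k}P_i^\sharp\big((y_i(a))_{a\in G_k}\big),\qquad M_k=\operatorname{av}_{i\in S_0}\psi_{k,i}(\tilde x_i).$$

Set $\psi_{L,i}=1$ and $M_L=1$, and define

$$\delta_1=\operatorname{av}_{i\in S_0}f_{0,i}(\tilde x_i)-\mathcal U_0(f_0),\qquad \delta_{k+1}=\delta_k\Big(1-\frac{\mathcal U_k(\psi_k)}{M_k}\Big)\quad(1\le k<L), \tag{6}$$

$$g_i=f_{0,i}+\sum_{k=1}^L\frac{\delta_k}{M_k}\psi_{k,i},\qquad \varphi_i(j)=(1-\lambda)\,\mathbb E\big[g_i(j/N-u_i)\mid\mathcal D\big]+\lambda(1-\alpha). \tag{7}$$

Here $\delta_1$ estimates the gap between surrogate and true coverage. Each later term corrects the error that the previous term leaves.

> **Algorithm 1: Exactly Calibrated Conformal Ranking (ECR)**
>
> **Input:** data $\mathcal D$, predicted ranks, a base method, level $\alpha\in(0,1)$.
>
> 1. Draw $G'$, $G$ and the pilot, and compute the pilot surrogates (4).
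> 2. Run the base method and form the polynomials (5).
> 3. Draw the blocks $S_k,G_k$ and compute the corrections (6).
> 4. Average over the randomness of steps 1–3 to obtain $\varphi$ in (7).
>
> **Return** $C_i=\{j\in[N]:\varphi_i(j)>U\}$, with an independent $U\sim\mathrm{Unif}(0,1)$.

**Computation.** When the $B_i$ are intervals, one run needs one call to the base method and polynomially many further operations. We do not claim an efficient evaluation of step 4. *Single-run ECR* omits the expectation in (7) and clips the result to $[0,1]$.

## 4 GUARANTEES AND THEIR LIMITS

Throughout, Assumption 3.1 holds. The letters $c$ and $C$ denote positive absolute constants unless stated otherwise.

### 4.1 FROM SURROGATE COVERAGE TO TRUE COVERAGE

**Theorem 4.1 (Exact coverage transfer).** *For every pool, base method and value of $\mathcal D$, all $\varphi_i(j)$ lie in $[0,1]$. Moreover,*

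$$\Pr\{R_I\in C_I\}-(1-\alpha)=(1-\lambda)\big(\Pr\{W_I\in B_I\}-(1-\alpha)\big). \tag{8}$$

*The coverage of single-run ECR differs from that of ECR by at most $n^{-10}$.*

**Corollary 4.2 (Exact conformal ranking).** *If the base method is smoothed split or full CP at level $1-\alpha$, with any score, then for all $n,m\ge1$,*

$$\Pr\{R_I\in C_I\}=1-\alpha .$$

The corollary follows from Proposition 3.2 and the exactness of smoothed CP under exchangeability (Vovk et al., 2005). It needs no condition on atoms or local score mass. A score defined on ranks extends to real labels $w$ by rounding $Nw$ into $[N]$.

**Other pool-dependent labels.** Suppose $v_i=N^{-1}\sum_aY(i,a)$ for an array $Y(i,a)\in[0,1]$ observed on $\mathcal I_c\times\mathcal I_c$. Examples are win rates in a non-transitive tournament and degrees in a graph. Take $u_i=0$, $y_i=\xi_i=Y(i,\cdot)$ and $\hat\tau=1$. Theorem 4.1 then holds for candidates $v\in[0,1]$. The only change in the proof is that the class $\Xi$ in Appendix A.3 becomes the $n$ observed rows.

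### 4.2 SET SIZE ADAPTS TO THE RANKER

A trivial random set also has exact coverage, so the result matters only together with size bounds. Define the resolution

$$\rho=\sqrt{\varepsilon(\tau+\varepsilon)}\asymp\sqrt{\frac{\tau\log n}{n}}+\frac{\log n}{n}.$$

Let $F(t)=N^{-1}\#\{i:|x_i|\le t\}$, with $p$-quantile $t_p$. *ECR–RA* denotes ECR with smoothed split CP and the rank-residual score $|w-u_i|$.

**Theorem 4.3 (Assumption-free resolution).** *For every pool, $\mathbb E|W_I-v_I|\le C\rho$. If the base method returns intervals, then*

$$\mathbb E\sum_{j=1}^N\big|\varphi_I(j)-\Pr\{j/N\in B_I\mid\mathcal D,I\}\big|\le N(C\rho+\lambda). \tag{9}$$

*For ECR–RA and every $\eta\in[\sqrt\varepsilon,\alpha]$,*

$$\mathbb E|C_I|/N\le2t_{1-\alpha+\eta}+C\eta^{-1/5}\rho+\lambda. \tag{10}$$

For a perfect ranker and fixed $\alpha$, the sets thus have expected size $O(N\log n/n)$. When $F$ is locally regular, exact coverage removes the first-order effect of the blur.

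**Theorem 4.4 (Second-order efficiency).** *Suppose $t_*\in(0,1)$, $\beta\ge1$, $\kappa\ge0$ and $\sigma\in[\log n/n,\beta]$ satisfy $\tau\le\beta\sigma$ and*

$$\Big|F(t)-(1-\alpha)-\frac{t-t_*}{\sigma}\Big|\le\beta\Big(\frac{t-t_*}{\sigma}\Big)^2+\kappa\qquad\text{for all }t\in\mathbb R. \tag{11}$$

*Then ECR–RA satisfies*

$$\Big|\frac{\mathbb E|C_I|}{N}-(2t_*-t_*^2)\Big|\le C_{\alpha,\beta}\Big(\frac{\log n}{n}+\kappa+\frac nN\Big).$$

Up to $O(1/N)$, the benchmark $2t_*-t_*^2$ is the mean normalized size of the rank intervals with the ideal radius $t_*$. Condition (11) holds when $F$ is uniformly within $\kappa$ of a CDF with a positive Lipschitz density near its $(1-\alpha)$-quantile. The constant does not depend on the error scale $\sigma$. For example, reversing consecutive blocks of $\sigma N$ ranks gives $\kappa=O(1/(\sigma N))$, with $\beta$ depending only on $\alpha$.

### 4.3 WHAT NO METHOD CAN ACHIEVE

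**Theorem 4.5 (The resolution is necessary).** *Let $\alpha\le1/4$, $0\le\tau_0\le\alpha/2$ and $N\ge128n$. Suppose a possibly randomized method has coverage at least $1-\alpha$ for every true ranking. Then there is a ranking with at most $\tau_0N$ mispredicted items for which*

$$\mathbb E|C_I|\ge cN\big(\sqrt{\tau_0/n}+1/n\big).$$

Such a ranking has $\tau\le\tau_0$ and $t_{1-\alpha/2}=0$. For fixed $\alpha$, (10) therefore matches the lower bound within a factor $O(\log n)$.

A natural route to exactness would be to repair MDCR by changing the law of its imputed ranks. Let $I_0=I$, and let $I_1,I_2$ be distinct uniform calibration items. An *imputation scheme* draws labels $(Y_0,Y_1,Y_2)$ from any joint law depending on $(\mathcal D,I_0,I_1,I_2,R_{I_0})$. Dependence on $R_{I_0}$ is allowed because CP tries every candidate rank.

**Theorem 4.6 (Imputation cannot restore exchangeability).** *Let $n\ge2$ and $N\ge5n$. Suppose the three pairs $(I_l,Y_l)$ are exchangeable for every true ranking. Then, under a uniformly random true ranking, $(Y_0,Y_1,Y_2)$ is independent of $(R_{I_0},R_{I_1},R_{I_2})$. In particular, some ranking has $\mathbb E|Y_1-R_{I_1}|\ge(N-1)/4$.*

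ECR avoids this obstruction because it never computes the test surrogate. It only matches the probability that the surrogate is covered.

## 5 CONCLUSION

Relative order suffices for exact distribution-free coverage of absolute ranks. The marginal guarantee of any conformal method transfers to this setting. The cost is a boundary blur that shrinks as the ranker improves and is unavoidable up to a logarithm.

**Limitations.** The results are theoretical, and we report no experiments. The constant $K$ obtained from the proof is very large, so the stated tuning is not practical at moderate $n$. Coverage is marginal, and the sets are randomized and need not be intervals. The base method sees half of the calibration items. Theorem 4.4 gives the rate $\log n/n$ only for large pools. Whether the logarithms can be removed remains open.

## A PROOF OF EXACT COVERAGE

In this appendix, $c$ and $C$ do not depend on $K$. We take $K$ large enough for finitely many requirements. Since $n>K$, this also makes $n$ large.

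### A.1 DRAWS AND THE COVERAGE IDENTITY

*Proof of Proposition 3.2.* The randomly ordered calibration items, followed by $I$, form a uniform sequence of $n+1$ distinct pool items. Given an initial segment, each later entry is uniform on the unused items. A pool draw gives each used item probability $1/N$, and each unused item probability $(1-q/N)/(N-q)=1/N$.

Given $G'$ and $G$, the values $h$ and $\tilde x_i$ are fixed. The pilot followed by $I$ is a uniform sequence of distinct unused items, and the jitters are iid. This gives exchangeability. □

**Lemma A.1 (Telescoping).** $\mathbb E\,g_I(x_I)=\Pr\{W_I\in B_I\}$.

*Proof.* Let $\mathcal H_k$ be the history just before $S_k$ is drawn, and let $P$ be an $\mathcal H_k$-measurable family. Given $\mathcal H_k$ and $S_k$, the values $y_i(a)$, $a\in G_k$, are iid with mean $x_i$. A polar form is affine in each variable and equals its polynomial on the diagonal. Each member of $S_k$ has the same conditional law as $I$. Hence

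$$\mathbb E[\mathcal U_k(P)\mid\mathcal H_k]=\mathbb E[P_I(x_I)\mid\mathcal H_k].$$

All variables here are bounded for fixed $n$, since the polynomials have bounded coefficients and $M_k\ge\varepsilon$.

The first term of $\delta_1$ has mean $\mathbb Ef_{0,I}(\tilde x_I)=\Pr\{W_I\in B_I\}$. Thus

$$\mathbb E\delta_1=\Pr\{W_I\in B_I\}-\mathbb Ef_{0,I}(x_I).$$

For $1\le k<L$, the quantities $\delta_k$, $M_k$ and $\psi_k$ are $\mathcal H_k$-measurable, so

$$\mathbb E\Big[\frac{\delta_k}{M_k}\psi_{k,I}(x_I)\Big]=\mathbb E\Big[\frac{\delta_k}{M_k}\mathcal U_k(\psi_k)\Big]=\mathbb E\delta_k-\mathbb E\delta_{k+1}.$$

The term $k=L$ contributes $\mathbb E\delta_L$. Summing proves the lemma. □

It remains to show that (7) defines probabilities.

### A.2 JITTER POLYNOMIALS AND POLAR FORMS

**Lemma A.2 (Relative derivative bounds).** *On $[-\pi,\pi]$, $J_d(\omega)\asymp d(1+d|\omega|)^{-6}$. For any Borel set $E$, the function $f(x)=\Pr_{\zeta\sim J_d}\{\mathcal J(x,\zeta)\in E\}$ is a polynomial of degree at most $3d$. For $P\in\{f,f(1-f)\}$, $|x|\le2$ and $l\ge1$,*

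$$|P^{(l)}(x)|\le(Cd)^lf(x)(1-f(x)).$$

*Proof.* Let $\|\cdot\|$ denote distance to $2\pi\mathbb Z$. The function $D_d$ is an average of $d$ exponentials with frequencies at most $d/2$ in absolute value. Also $|\sin(z/2)|\ge\|\operatorname{Re}z\|/\pi$. So, for complex $z$,

$$|D_d(z)|\le \frac{Ce^{d|\operatorname{Im}z|/2}}{1+d\|\operatorname{Re}z\|}.$$

For real $\omega$, the two numerators $\sin(d\omega/2\pm\pi/4)$ in $J_d$ have squares summing to one. The denominators are at most $1+d|\omega|$ in absolute value. These facts give the two-sided bound after normalization. Since $1+d\|\omega\|\le(1+d\|\omega-\operatorname{Re}z\|)(1+d|z|)$, they also give

$$|J_d(\omega-z)|\le Ce^{9d|z|}J_d(\omega). \tag{12}$$

Next,

$$f(4\sin\theta)=\int_{-\pi}^{\pi}\mathbb I\{4\sin\omega\in E\}J_d(\omega-\theta)\,d\omega .$$

The right side is a trigonometric polynomial of degree at most $3d$. It is invariant under $\theta\mapsto\pi-\theta$, because $J_d$ is even. It is therefore a polynomial in $\sin\theta$ of degree at most $3d$, and the identity extends to complex $\theta$.

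For real $|x|\le2$ and complex $z$ with $|z-x|\le1$, we have $|\arcsin(z/4)-\arcsin(x/4)|\le|z-x|$. By (12), $|f(z)|\le Ce^{9d|z-x|}f(x)$. The same bound holds for $1-f$, by taking the complement of $E$.

For $l\le6d$, apply Cauchy's estimate on the circle of radius $l/(6d)$ to $f$, to $1-f$ and to their product. The claim follows from $l!\le l^l$ and $\min(f,1-f)\le2f(1-f)$. Higher derivatives vanish. □

For $k<L$, we have $(4^kh)^2=\varepsilon_k(\hat\tau+\varepsilon)<2$ and $2^k\le n^{1/4}$. Hence

$$4^{-k}/h\le d_k\le3\cdot4^{-k}/h,\qquad b_k\ge c2^{-k}n .$$

Since $h\ge\varepsilon$, the degree condition $6d_k\le b_k$ holds for large $K$.

The two-sided kernel bound gives $c4^{-k}J_{d_0}\le J_{d_k}\le C2^{10k}J_{d_0}$. Integrating over a set and its complement yields

$$c4^{-k}f_{0,i}(1-f_{0,i})\le f_{k,i}(1-f_{k,i})\le C2^{10k}f_{0,i}(1-f_{0,i})\quad\text{on }[-2,2]. \tag{13}$$

Consequently, for $1\le k\le L$,

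$$\psi_{k,i}\le C2^{10k}\psi_{0,i},\qquad M_0\le C4^kM_k. \tag{14}$$

The case $k=L$ uses $1\le16^L\varepsilon$ and $\psi_{0,i}\le1$.

**Lemma A.3 (Stability of polar forms).** *Let $P$ have degree at most $s$, with $|P^{(l)}(x)|\le HD^l$ for all $l\ge1$. For $y\in\mathbb R^s$, put $z_a=y_a-x$, $\eta_1=D|\sum_az_a|/s$ and $\eta_2=D(\sum_az_a^2)^{1/2}/s$. Then*

$$|P^\sharp(y)-P(x)|\le CH(\eta_1+\eta_2)\exp\{C(\eta_1+\eta_2^2)\}.$$

*Proof.* A symmetric multi-affine function is determined by its diagonal. Therefore

$$P^\sharp(y)-P(x)=\sum_{l=1}^s\frac{P^{(l)}(x)\,e_l(z)}{s(s-1)\cdots(s-l+1)},$$

and the $l$th denominator is at least $(s/e)^l$. The inequality $|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2)$ gives

$$\Big|\sum_le_l(z)t^l\Big|=\prod_a|1+tz_a|\le\exp\Big(|t|\,\Big|\sum_az_a\Big|+\frac{|t|^2}2\sum_az_a^2\Big).$$

Cauchy's estimate on $|t|=reD/s$ now shows that

$$(eD/s)^l|e_l(z)|\le r^{-l}\exp(re\eta_1+r^2e^2\eta_2^2/2).$$

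The case $z=0$ is trivial. Otherwise take $r=\max\{2,1/(\eta_1+\eta_2)\}$ and sum over $l\ge1$. □

### A.3 CONCENTRATION FOR A FIXED CALIBRATION SET

Fix any value of $\mathcal D$, however atypical. The remaining randomness is that of the run. Let $\Xi$ consist of the functions $a\mapsto\mathbb I\{v_a\le s\}-\mathbb I\{u_a\le t\}$ and their absolute values. At most $2(n+1)^2$ of them are distinct on $\mathcal I_c$. Let $\mu_k$ be the average of $\psi_{k,i}(\tilde x_i)$ over the calibration items still unused after the pilot.

Let $\Lambda\ge1$ be the smallest number such that

$$|\operatorname{av}_{\mathsf B}\xi-\mu|\le\sqrt{\frac{p\,\Lambda\log n}{|\mathsf B|}}+\frac{\Lambda\log n}{|\mathsf B|} \tag{15}$$

in all of the following cases:

- (a) $\mathsf B\in\{G,G_0,\dots,G_{L-1}\}$ and $\xi\in\Xi$, with $\mu=\operatorname{av}_{\mathcal I_c}\xi$ and $p=\operatorname{av}_{\mathcal I_c}|\xi|$.
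- (b) $\mathsf B\in\{S_0,\dots,S_{L-1}\}$ and $\xi(i)=\psi_{k,i}(\tilde x_i)$ for some $k<L$, with $\mu=p=\mu_k$.

**Lemma A.4.** *For every $\mathcal D$ and $t\ge1$, $\Pr\{\Lambda>t\mid\mathcal D\}\le n^{C-ct}$.*

*Proof.* We use Bernstein's bound. A centered sum of bounded terms with total variance at most $V$ exceeds $C(\sqrt{Vs}+s)$ in absolute value with probability at most $2e^{-s}$. This holds for sampling without replacement (Hoeffding, 1963, Theorem 4). It also holds for martingales, with conditional variances (Freedman, 1975).

For (b), condition on $\mathcal D$ and $\mathcal H_0$. The positions that a fresh block occupies in the random order depend only on the coin flips of the pool draws. Each block is therefore marginally a uniform subset of the remaining calibration items. Since $0\le\psi_{k,i}\le2$, Bernstein's bound applies with variance at most $2\mu_k$ per term.

For (a), let $\Sigma_q$ be the sum of $\xi-\mu$ over the first $q$ items of the random order. Outside probability $2ne^{-s}$,

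$$\max_q|\Sigma_q|\le C(\sqrt{nps}+s).$$

Given $\mathcal D$ and a history with $q\le3n/4$ used items, a pool draw gives each used item mass $1/N$. It gives each unused calibration item mass $(N-q)/(N(n-q))\le4/n$. The sum of $\xi-\mu$ over the unused calibration items is $-\Sigma_q$. So $\xi-\mu$ has conditional mean at most $4|\Sigma_q|/n$ in absolute value, and conditional variance at most $4p$. The martingale bound gives

$$|\operatorname{av}_{\mathsf B}\xi-\mu|\le C\big(\sqrt{ps/|\mathsf B|}+s/|\mathsf B|\big)$$

outside a further probability $2e^{-s}$. Take $s=ct\log n$ and a union bound over the at most $n^C$ cases. □

### A.4 THE CORRECTED VALUES ARE PROBABILITIES

**Lemma A.5 (Small corrections).** *There is a random variable $A\ge0$ such that, for all $i\in[N]$ and $|x|\le1$,*

$$|g_i(x)-f_{0,i}(x)|\le A\psi_{0,i}(x),\qquad |g_i'(x)|\le\frac{C(1+A)}{h}f_{0,i}(x)(1-f_{0,i}(x)). \tag{16}$$

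*For every $\mathcal D$, it satisfies $\mathbb E[A^2\mid\mathcal D]\le C$ and $\mathbb E[A\,\mathbb I\{A>1/2\}\mid\mathcal D]\le n^{-10}$.*

*Proof.* Put $A=C\sum_{k=1}^L2^{10k}|\delta_k|/M_k$. Then (16) follows from (13), (14) and Lemma A.2. Write $\vartheta=\Lambda/K$, so that $\Lambda\log n/n=\vartheta\varepsilon$, and let $\gamma=\sqrt\vartheta+\vartheta$.

*Error from pool draws.* Fix $i\in\mathcal I_c$ and let $p_i=\operatorname{av}_{\mathcal I_c}|\xi_i|$. Applying (15) to $G$ and $|\xi_i|$ gives

$$p_i\le2\hat\tau+C\vartheta\varepsilon\le C(1+\vartheta)h^2/\varepsilon.$$

For $a\in G_k$, let $z_a=y_i(a)-\tilde x_i=\xi_i(a)-\operatorname{av}_G\xi_i$. Apply (15) to $G$ and $G_k$, and use $\varepsilon\le h$ and $(\operatorname{av}_G\xi_i)^2\le\hat\tau$. This gives

$$|\operatorname{av}_{G_k}z|\le C\big(\sqrt{2^kp_i\vartheta\varepsilon}+2^k\vartheta\varepsilon\big)\le C2^k\gamma h,$$

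$$\operatorname{av}_{G_k}z^2\le2\operatorname{av}_{G_k}|\xi_i|+2\hat\tau\le C2^k(1+\vartheta)h^2/\varepsilon .$$

Use Lemma A.3 at $x=\tilde x_i$, with $s=b_k$ and $D=Cd_k\le C4^{-k}/h$. Since $\vartheta\ge1/K$,

$$\eta_1\le C2^{-k}\gamma,\qquad \eta_2^2\le\frac{C4^{-k}(1+\vartheta)}{n\varepsilon}\le C4^{-k}\vartheta .$$

Put $E_k=\exp(C2^{-k}\gamma)-1$, and recall that $te^t\le e^{2t}-1$ for $t\ge0$. By Lemmas A.2 and A.3, the polar forms of $f_{k,i}$ and $\psi_{k,i}$ differ from their values at $\tilde x_i$ by at most $E_k\psi_{k,i}(\tilde x_i)$. In particular, $|\delta_1|\le E_0M_0$.

*Error from fresh draws.* Let $1\le k<L$. Since $M_k\ge16^k\varepsilon$, applying (15) to $S_0$ gives $\mu_k\le C(1+\vartheta)M_k$. Applying it to both $S_0$ and $S_k$, with $2^k\varepsilon\le8^{-k}M_k$, gives

$$\big|\operatorname{av}_{i\in S_k}\psi_{k,i}(\tilde x_i)-M_k\big|\le C2^{-k}\gamma M_k .$$

Combining the two errors and enlarging the constant in $E_k$, we get $|1-\mathcal U_k(\psi_k)/M_k|\le E_k$.

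*Summation.* We now have $|\delta_k|\le M_0\prod_{l=0}^{k-1}E_l$. Convexity of the exponential gives $E_l\le2^{-l/2}\exp(C2^{-l/2}\gamma)$. Using this for $l\ge1$, together with (14),

$$A\le CE_0e^{C\gamma}\sum_{k\ge1}2^{12k-k(k-1)/4}\le C\gamma e^{C\gamma}.$$

Hence $A\le Ce^{C\Lambda/K}$, and there is an absolute $c_0>0$ such that $A\le1/2$ whenever $\Lambda\le c_0K$. For large $K$, Lemma A.4 gives $\mathbb E[A^2\mid\mathcal D]\le C$. By Cauchy–Schwarz,

$$\mathbb E[A\,\mathbb I\{A>1/2\}\mid\mathcal D]\le Cn^{(C-cc_0K)/2}\le n^{-10}.\qquad\square$$

*Proof of Theorem 4.1.* If $A\le1/2$, then (16) and (5) give $g_i\in[-\varepsilon/2,1+\varepsilon/2]$ on $[-1,1]$. In every case $g_i\in[-A,1+A]$. By Lemma A.5, $\mathbb E[g_i\mid\mathcal D]\in[-\varepsilon,1+\varepsilon]$ for every $\mathcal D$. Both $\lambda\alpha$ and $\lambda(1-\alpha)$ are at least $\varepsilon$, so $\varphi_i(j)\in[0,1]$.

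Given $\mathcal D$, the item $I$ is independent of the run. Thus

$$\Pr\{R_I\in C_I\}=\mathbb E\varphi_I(R_I)=(1-\lambda)\mathbb Eg_I(x_I)+\lambda(1-\alpha),$$

and Lemma A.1 gives (8). In a single run, clipping changes the inclusion probability by at most $A\,\mathbb I\{A>1/2\}$, whose mean is at most $n^{-10}$. □

## B PROOFS OF THE SIZE BOUNDS

### B.1 SURROGATE ACCURACY AND THE BOUNDARY LAYER

**Lemma B.1.** *The variable $\Delta=h+\max_{i\in[N]}|\tilde x_i-x_i|$ satisfies $\mathbb E\Delta^4\le C\rho^4$.*

*Proof.* Without conditioning on $\mathcal D$, the blocks $G'$ and $G$ are iid samples from the pool. Each function in $\Xi$ is a sum or difference of indicators of two disjoint quadrants in the $(u,v)$-plane. We use the relative VC inequality (Boucheron et al., 2005, Theorem 5.1). Outside probability $n^Ce^{-s}$, every quadrant of pool mass $p$ has empirical mass within $C(\sqrt{ps/b}+s/b)$ of $p$.

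So (15) holds for $G'$, $G$ and all $\xi\in\Xi$, with pool averages as references and with a variable $\Lambda'\ge1$ satisfying $\Pr\{\Lambda'>t\}\le n^{C-ct}$. Put $\varepsilon'=\Lambda'\log n/n$.

For $w\in\{0,1/N,\dots,1\}$, the function $\mathbb I\{v_a\le v_i\}-\mathbb I\{u_a\le w\}$ has pool mean $v_i-w$. Its mean absolute value is at most $\tau+|v_i-w|$. Its average over $G'$ is nonpositive at $w=w_i$, and positive at $w=w_i-1/N$ if $w_i>0$. Therefore

$$|v_i-w_i|\le C\sqrt{(\tau+|v_i-w_i|)\varepsilon'}+C\varepsilon',$$

and the pool mean of $|\xi_i|$ is at most $C(\tau+\varepsilon')$. The inequality for $G$ then gives

$$\hat\tau\le C(\tau+\varepsilon'),\qquad |\tilde x_i-x_i|\le C\sqrt{\varepsilon'(\tau+\varepsilon')}.$$

Thus $\Delta\le C\Lambda'\rho$, and $\Lambda'$ has a bounded fourth moment. □

By Lemma A.2, $\Pr\{|\zeta_i|>t\mid h\}\le C(1+t/h)^{-5}$. Also $|\mathcal J(x,\zeta)-x|\le4|\zeta|$. By quantile coupling, there are iid variables $Z_i\ge1$, independent of all draws, such that

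$$\Pr\{Z_i>z\}=z^{-5}\quad(z\ge1),\qquad |W_i-v_i|\le C\Delta Z_i. \tag{17}$$

For $|x|\le1$, let $\Omega_i(x)=(1+\operatorname{dist}(u_i+x,\partial B_i)/h)^{-5}$. The same tail bound gives $|f_{0,i}(x)-\mathbb I\{u_i+x\in B_i\}|\le C\Omega_i(x)$. Hence $f_{0,i}(1-f_{0,i})\le C\Omega_i$, and (16) yields

$$|g_i(x)-\mathbb I\{u_i+x\in B_i\}|\le C(1+A)\Omega_i(x)+A\varepsilon,\qquad |g_i'(x)|\le\frac{C(1+A)}h\Omega_i(x). \tag{18}$$

For ECR–RA, $B_i=[u_i-T,u_i+T]$ up to its endpoints. The radius $T\le4$ is an order statistic of the pilot scores $|W_i-u_i|$, with index within $2$ of $(1-\alpha)n_0$.

*Proof of Theorem 4.3.* The first claim follows from (17) and Lemma B.1.

If $B_i$ is an interval, then $\sum_j\Omega_i(j/N-u_i)\le CNh$, because $h\ge1/N$. Sum (18) over $j$ and use $\mathbb E[(1+A)h]\le C\rho$. The mixing in (7) adds at most $\lambda$ per rank. This proves (9).

For (10), the pilot is marginally a uniform $n_0$-subset of the pool. By Hoeffding's inequality, the following both hold outside probability $2e^{-n_0\eta^2/8}\le1/n$:

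- At least a fraction $1-\alpha+3\eta/4$ of the pilot has $|x_i|\le t_{1-\alpha+\eta}$.
- At most a fraction $\eta/2$ has $Z_i>(4/\eta)^{1/5}$.

Since $n_0\eta/4\ge2$, (17) then gives $T\le t_{1-\alpha+\eta}+C\eta^{-1/5}\Delta$. The set $B_I$ contains at most $\min(N,2NT+1)$ of the points $j/N$. Taking expectations and applying (9) proves (10). □

### B.2 CANCELLATION OF THE FIRST-ORDER COST

*Proof of Theorem 4.4.* Constants here may depend on $\alpha$ and $\beta$. We may assume that $\kappa+1/n$ is below a small constant, since otherwise the bound is trivial.

*Concentration of the radius.* Put $\chi(y)=\min(y/\sigma,1)$. Condition (11) and monotonicity give, for $y\ge0$ and either sign,

$$c\chi(y)-\kappa\le\pm\big(F(t_*\pm y)-(1-\alpha)\big)\le C\chi(y)+\kappa .$$

Let $Z$ have the law in (17), and let $c_1>0$ be small. Split according to whether $c_1Z$ is at most $1/2$, lies in $(1/2,1]$, or exceeds $1$. In the last case, use $\chi(c_1Zy)\le c_1Z\chi(y)$. This gives

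$$\mathbb EF(t_*+y-c_1yZ)\ge1-\alpha+(c-Cc_1)\chi(y)-\kappa .$$

Fix $c_1$ so that the coefficient of $\chi(y)$ is positive. By (17), on the event $\{C\Delta\le c_1y\}$ each pilot score is at most $|x_i|+c_1yZ_i$. Apply Hoeffding's inequality to the number of these upper bounds that are at most $t_*+y$, first over the $Z_i$ and then over the pilot. The lower tail is symmetric. For $y\ge C\sigma(\kappa+1/n)$, we obtain

$$\Pr\{|T-t_*|>y\}\le\Pr\{\Delta>cy\}+4e^{-cn\chi(y)^2}.$$

Integrate over $y\le5$, using Lemma B.1 and $\rho\ge1/n$:

$$\big(\mathbb E|T-t_*|^4\big)^{1/2}\le C\big(\rho^2+\sigma^2(\kappa^2+1/n)\big). \tag{19}$$

*A linear relation between size and coverage.* For ECR–RA, all $g_i$ equal one even polynomial $g$. For $|x|<1$, write $g(x)=\int\mathbb I\{|x|\le t\}\,\nu(dt)$. The signed measure $\nu$ has density $-g'$ on $(0,1)$, an atom $g(1)$ at $1$, and an atom $1-g(0)$ at $-1/N$. Its total mass is one.

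For an array of inclusion values $\phi$, define the affine functional

$$\Gamma(\phi)=\frac1{N^2}\sum_{i,j}\phi_i(j)-(2t_*-t_*^2)-2\sigma(1-t_*)\Big(\frac1N\sum_i\phi_i(R_i)-(1-\alpha)\Big).$$

For the intervals of radius $t\in[-1/N,1]$, the first average is $2t-t^2+O(1/N)$ and the second is $F(t)$. By (11), the terms linear in $t-t_*$ cancel. Since $\Gamma$ is also bounded on these intervals, its value there is at most

$$C\big(\min\{1,(t-t_*)^2/\sigma\}+\kappa+1/N\big)$$

in absolute value.

Integrate this against $|\nu|$, using (18) with $\Omega_i(t)=(1+|t-T|/h)^{-5}$ and the inequality $(t-t_*)^2\le2(t-T)^2+2(T-t_*)^2$. The terms $A\varepsilon$ in the two atoms are weighted by at most a constant. If $T\ge1$, the atom at $1$ is bounded using $|g(1)|\le1+A$ and $1-t_*\le T-t_*$. Identifying $g$ with the array $g(j/N-u_i)$, we get

$$|\Gamma(g)|\le C(1+A)\Big(\frac{h^2+(T-t_*)^2}{\sigma}+\varepsilon+\kappa\Big).$$

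The assumptions give $\rho^2\le C\sigma\varepsilon$. Cauchy–Schwarz, Lemma B.1 and (19) yield $\mathbb E|\Gamma(g)|\le C(\varepsilon+\kappa)$. Since $\Gamma$ is affine and $\lambda\le C\varepsilon$, also $|\mathbb E\Gamma(\varphi)|\le C(\varepsilon+\kappa)$.

Finally, $\varphi$ takes values in $[0,1]$, so its pool averages and test averages differ by at most $n/N$. By Corollary 4.2, the coverage term in $\mathbb E\Gamma(\varphi)$ is therefore $O(n/N)$. The size term gives the claim. □

## C PROOFS OF THE LIMITS

### C.1 THE SIZE LOWER BOUND

*Proof of Theorem 4.5.* Label the items by predicted rank. We construct laws $P_0,\dots,P_{s_*}$ on true rankings with two properties:

- Under $P_s$, $R_I=I+s$ with probability at least $7/8$.
- The laws of $(\mathcal D,I)$ under $P_s$ and $P_0$ are within $1/8$ in total variation.

Validity then gives $P_s\{I+s\in C_I\}\ge5/8$, and hence $P_0\{I+s\in C_I\}\ge1/2$. Summing over $s$, some ranking in the support of $P_0$ has $\mathbb E|C_I|\ge(s_*+1)/2$.

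*Case $\tau_0\le1/n$.* Let $P_s$ move the top $s$ items to the bottom of the identity ranking. The data are unchanged unless one of these items is sampled. Thus $s_*=\lfloor N/(8n)\rfloor$ works.

*Case $\tau_0>1/n$.* Let $p=\lfloor\tau_0N/2\rfloor\ge\tau_0N/4$, and call the first $p$ and last $p$ items special. Under $P_s$, a uniform set of $p+s$ special items goes to the bottom, and the other special items go to the top. Predicted order is kept within the bottom, middle and top groups. Every non-special item then has $R_i=i+s$. In particular, under $P_0$ at most $\tau_0N$ items are mispredicted.

Given $(\mathcal I_c,I)$, the data depend only on the bottom/top labels of the $k$ sampled special items. We have $\mathbb Ek=2pn/N\le n\tau_0$, and $\Pr\{k>p/4\}\le8n/N\le1/16$.

Suppose $k,s\le p/4$, and reveal these labels one at a time. Under $P_0$, each conditional probability of "bottom" lies in $[3/8,5/8]$. Under $P_s$, it differs by at most $s/p$. The Kullback–Leibler divergence from $P_s$ to $P_0$ is therefore at most $5k(s/p)^2$. By Pinsker's and Jensen's inequalities, the total variation is at most $1/16+2\sqrt{n\tau_0}\,s/p$. So $s_*=\lfloor p/(32\sqrt{n\tau_0})\rfloor$ works, which gives the claimed order. □

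### C.2 THE OBSTRUCTION TO EXCHANGEABLE IMPUTATION

*Proof of Theorem 4.6.* For a fixed ranking, $R_{I_l}$ is a function of $I_l$. Hence the pairs $(R_{I_l},Y_l)$ are exchangeable, and they remain so under a uniform ranking. Fix an event $E$. For distinct $r_0,r_1,r_2\in[N]$, put

$$Q(r)=\Pr\{(Y_0,Y_1,Y_2)\in E\mid R_{I_l}=r_l,\ l=0,1,2\}.$$

We show that $Q$ is constant.

*Polynomial form.* Under a uniform ranking, the identities of the sampled items are independent of their ranks. So $Q$ is a linear combination of the probabilities that $I_1$ and $I_2$ occupy given positions in the calibration order, with coefficients depending only on $r_0$. Put $r_l'=r_l-\mathbb I\{r_l>r_0\}$. For $r_1<r_2$, these probabilities are

$$\binom{r_1'-1}{a}\binom{r_2'-r_1'-1}{a'}\binom{N-1-r_2'}{a''}\Big/\binom{N-3}{n-2},\qquad a+a'+a''=n-2 .$$

This proves:

(∗) For fixed $r_0$ and a fixed order of $r_1,r_2$, $Q$ is a polynomial of degree at most $n-2$ in $(r_1',r_2')$.

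Exchangeability, applied to the permuted events, gives (∗) with any coordinate in the role of $r_0$.

*The coefficients in (∗) are polynomials in $r_0$.* Choose an $n\times n$ product grid of pairs $(r_1,r_2)$ in the given order, inside the top $2n$ ranks. For $r_0\le N-2n$, each grid value of $Q$ is a polynomial in $r_0$ of degree at most $n-2$, by (∗) with coordinate $1$ distinguished. By interpolation, so is each coefficient.

A grid inside the bottom $2n$ ranks gives the same conclusion for $r_0>2n$. Since $N\ge5n$, the two ranges share at least $n$ points, so the polynomials agree. Thus, for each order of $r_1,r_2$, the function $Q$ is a single polynomial in $(r_0,r_1',r_2')$. The same holds with any coordinate distinguished.

*Comparing orderings.* On the region given by each ordering $\pi$ of the three ranks, $Q$ agrees with a polynomial $Q_\pi$ of degree at most $n-2$ in each variable. This polynomial is unique, because the region contains an $n\times n\times n$ product grid.

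Let $\pi$ place $r_0$ immediately below $r_1$ among the three ranks, and let $\pi'$ swap these two. Write $\mathbf e_0,\mathbf e_1,\mathbf e_2$ for the unit vectors. Distinguishing coordinate $0$ gives $Q_{\pi'}(r)=Q_\pi(r+\mathbf e_1)$. Distinguishing coordinate $1$ gives $Q_{\pi'}(r)=Q_\pi(r-\mathbf e_0)$. Hence $Q_\pi$ is invariant under translation by $\mathbf e_0+\mathbf e_1$.

The same argument applies to every adjacent swap. All six polynomials are therefore translates of one another, and each is invariant under $\mathbf e_0+\mathbf e_1$, $\mathbf e_0+\mathbf e_2$ and $\mathbf e_1+\mathbf e_2$. A polynomial invariant under a translation is constant in that direction, and these three vectors span $\mathbb R^3$. So $Q$ is constant, which proves independence.

Finally, $R_{I_1}$ is uniform on $[N]$ and independent of $Y_1$. Hence $\mathbb E|Y_1-R_{I_1}|\ge(N-1)/4$ on average over rankings, and so for at least one ranking. □
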